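# TRUST REGION PATHS GENERATED BY BLOCK BIDIAGONALIZATION

Claude

*Autonomous unpublished manuscript*

The iterates of LSQR increase in norm, so they can serve as a trust region path. We ask what remains of this property for block LSQR, in exact arithmetic and for matrices of full column rank. With two columns in the block, the norms can follow any finite positive sequence. If the condition number is at most $\kappa$, the norm of the $k$-th iterate exceeds that of a later iterate by at most a factor $C_k(\kappa)$. We find the best factor in closed form. It is attained with two columns, and it behaves like $\kappa/(4k+2)$ for fixed $k$ and large $\kappa$. A step truncated after $k\ge1$ complete iterations gives at least the fraction $2k/(\kappa+6k)$ of the optimal decrease, and this is asymptotically sharp as $\kappa/k\to\infty$.

## 1. INTRODUCTION

An iteration of a Gauss–Newton trust region method starts from a Jacobian matrix $A\in R^{m\times n}$, a negative residual $b\in R^m$ and a radius $\Delta>0$. It looks for a step $d$ with $\|d\|\le\Delta$ which decreases

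$$Q(d)=\tfrac12 d^TBd+g^Td,\qquad B=A^TA,\quad g=-A^Tb. \tag{1.1}$$

Throughout the paper the arithmetic is exact, $A$ has full column rank and $g\ne0$. We write $d^*=-B^{-1}g$, and $\operatorname{cond}(A)$ is the ratio of the extreme singular values of $A$.

For large problems the step is taken from the polygon joining the iterates $0=d_0,d_1,\dots,d_\ell$ of a linear solver. Lukšan [13] requires four properties of these iterates.

(A) The norm $\|Bd_i+g\|$ reaches the prescribed tolerance.

(B) The values $Q(d_i)$ decrease strictly.

(C) The norms $\|d_i\|$ increase strictly.

(D) $Q(td_1)\le-\frac12\|g\|\,\|td_1\|$ for $0\le t\le1$, and $Q(d_i)\le-\frac12\|g\|^2/\|B\|$ for $i\ge1$.

Property (C) justifies stopping at the first crossing of the boundary, because it shows that $d^*$ lies outside the region. Steihaug [17] established the four properties for conjugate gradients, and Lukšan [13] for the LSQR algorithm [16]. Yuan [19] later proved that the truncated step gives at least half of the optimal decrease (see [2] for least squares). Fong and Saunders [5] proved the growth of norms for MINRES on positive definite systems.

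These results concern a single starting vector. Block bidiagonalization [6] starts from several. For a matrix $G\in R^{n\times p}$ whose range contains $g$, let $\mathcal K_i(G)$ be the span of the columns of $G,BG,\dots,B^{i-1}G$, and put

$$d_i=\operatorname*{arg\,min}_{d\in\mathcal K_i(G)}\|Ad-b\|. \tag{1.2}$$

These are the iterates of block LSQR [11], or of block conjugate gradients [15], [18] on the normal equations, with dependent vectors discarded. The additional columns can be other right hand sides, pieces of $g$ as in [9], or random vectors as in [3]. The case $p=1$ is ordinary LSQR.

Since $\mathcal K_i(G)\supset\mathcal K_i(g)$, the block iterates never have a larger value of $Q$ than the ordinary ones. This gives finite termination at $d^*$, hence (A), and also the second inequality in (D). Property (B) holds until termination because $Bd_i+g\in\mathcal K_{i+1}(G)$. The first inequality in (D) can fail, since for $n=p=2$ the vector $d_1=d^*$ can be almost orthogonal to $g$.

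Our subject is (C). The best earlier estimate known to us is

$$\|d_k\|\le\tfrac12(\kappa+1/\kappa)\,\|d^*\|\qquad\text{if }\operatorname{cond}(A)\le\kappa. \tag{1.3}$$

It follows from Wielandt's inequality [10, Section 7.4] and holds for minimization over any subspace, so it does not decide whether (C) can fail. We show that it can, and that for $\kappa>1$ the best constant in (1.3) is

$$C_k(\kappa)=\coth\frac{(2k+1)\varphi+\operatorname{arsinh}\big((2k+1)\sinh\varphi\big)}{2},\qquad \varphi=\log\frac{\kappa+1}{\kappa-1}. \tag{1.4}$$

In Section 2 we prove this and determine the worst case for each individual matrix. In particular, (C) holds for all $b$ and $G$ if and only if $A$ has at most two distinct singular values. We also construct problems with prescribed norms $\|d_i\|$, and problems in which a random second column causes an excess of order $\kappa$. Section 3 gives the substitute for Yuan's theorem, and Section 4 contains examples.

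## 2. BLOCK BIDIAGONALIZATION AND THE NORMS OF ITERATES

We reduce the question to polynomial approximation. The plan of proving a bound by one polynomial and building an extremal problem on its alternation points follows Greenbaum's analysis [7] of the energy norm of the conjugate gradient error. Here the approximation problem has a weight which depends on the polynomial itself.

Let $k\ge1$ and let $S\subset(0,\infty)$ be compact. A pair $(P,c)$ is *admissible* for $S$ if $P$ is a real polynomial and

$$\deg P\le k+1,\qquad P(0)=1,\qquad P'(0)=-\frac1{2c},\qquad 0<c<\min S. \tag{2.1}$$

We put $\nu(\lambda)=\lambda/c-1$ and call

$$E=\max_{\lambda\in S}\frac{|P(\lambda)|}{\sqrt{\nu(\lambda)}} \tag{2.2}$$

the *deviation* of the pair. An admissible pair is *alternating* if $E>0$ and there are points $\lambda_0<\dots<\lambda_{k+1}$ in $S$ such that

$$P(\lambda_j)=(-1)^jE\sqrt{\nu(\lambda_j)},\qquad 0\le j\le k+1. \tag{2.3}$$

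**Lemma 2.1.** Let $S$ contain the spectrum of $B$, and let $(P,c)$ be admissible with deviation $E$. If $d$ minimizes $Q$ over any subspace containing $\mathcal K_k(g)$, then

$$\|d\|^2\le(1+E^2)\|d^*\|^2 .$$

*Proof.* Put $x=d^*$ and $e=x-d$. The vector $Be$ is orthogonal to the subspace, which contains $d$ and $Bx,\dots,B^kx$. Thus

$$e^TBx=e^TBe,\qquad e^TB^ix=0\quad(2\le i\le k+1). \tag{2.4}$$

By (2.1) this gives $2e^TP(B)x=2e^Tx-e^TBe/c$, and therefore

$$(1+E^2)\|x\|^2-\|x-e\|^2=E^2x^Tx+2e^TP(B)x+e^T\nu(B)e. \tag{2.5}$$

In an orthonormal eigenbasis of $B$, the right hand side is a sum of terms $E^2x_j^2+2P(\lambda)x_je_j+\nu(\lambda)e_j^2$ with $\lambda\in S$. Each term is nonnegative, because $\nu>0$ and $P^2\le E^2\nu$ on $S$. □

**Lemma 2.2.** Let $(P,c)$ be alternating with deviation $E$, and let the points in (2.3) be eigenvalues of $B$. Then there are a vector $b$ and a two-column matrix $G=[g,h]$ for which

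$$d_{k+1}=d^*,\qquad \|d_k\|^2=(1+E^2)\|d^*\|^2 .$$

*Proof.* Choose unit eigenvectors for $\lambda_0,\dots,\lambda_{k+1}$ and use them as coordinates in their span $V$. Put $\nu_j=\nu(\lambda_j)$ and $a_j=\prod_{i\ne j}|\lambda_j-\lambda_i|^{-1}$. A divided difference of order $k+1$ annihilates polynomials of lower degree, so

$$\sum_{j=0}^{k+1}(-1)^ja_j\,\pi(\lambda_j)=0\qquad\text{if }\deg\pi\le k. \tag{2.6}$$

Define $x,e\in V$ by

$$x_j=\frac{a_j^{1/2}\nu_j^{3/4}}{\lambda_j},\qquad e_j=-(-1)^j\frac{E}{\sqrt{\nu_j}}\,x_j, \tag{2.7}$$

and set $b=Ax$. Then $d^*=x$ and $g=-Bx$. From (2.3) we obtain

$$e_jx_j=-E(-1)^ja_j\frac{\nu_j}{\lambda_j^2},\qquad e_j^2=E(-1)^ja_j\frac{P(\lambda_j)}{\lambda_j^2}.$$

Formula (2.6) with $\pi=\lambda^{i-2}\nu$ gives $e^TB^ix=0$ for $2\le i\le k+1$. Since $P(0)+\nu(0)=0$, we can also take $\pi=(P+\nu)/\lambda$, which gives $e^TB(e-x)=0$. Hence (2.4) holds.

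All coordinates of $r=Be$ are nonzero, so $\mathcal K_k(r)$ has dimension $k$. Its orthogonal complement in $V$ has dimension two and contains $g$ by (2.4). Let $G=[g,h]$ be a basis of this complement. Then $\mathcal K_k(G)\subset V\cap r^\perp$.

The dimensions of the spaces $\mathcal K_i(G)$ increase until an invariant subspace is reached. All coordinates of $g$ are nonzero, so that subspace is $V$. Consequently

$$\mathcal K_k(G)=V\cap r^\perp,\qquad \mathcal K_{k+1}(G)=V.$$

The vector $x-e$ lies in $V\cap r^\perp$, and the gradient of $Q$ at this vector is $-r$. Thus $d_k=x-e$ and $d_{k+1}=x$. Finally, the terms on the right of (2.5) are $(Ex_j+(-1)^j\sqrt{\nu_j}\,e_j)^2$, and they vanish by (2.7). □

**Lemma 2.3.** If $S$ has at least $k+2$ points, then an alternating pair exists.

*Proof.* Let $\alpha=\min S$ and $\beta=\max S$. For fixed $c\in(0,\alpha)$, minimize (2.2) over the polynomials of degree at most $k+1$ with $P(0)=1$, without the condition on $P'(0)$. The functions $\lambda^i/\sqrt{\nu(\lambda)}$, $1\le i\le k+1$, form a Haar system on $[\alpha,\beta]$. By the alternation theorem [4, Chapter 3], the minimizer $P_c$ is unique, and $P_c/\sqrt\nu$ attains its maximal modulus $E_c>0$ with alternating signs at $k+2$ points of $S$.

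Therefore $P_c(\lambda)=\prod_{i=1}^{k+1}(1-\lambda/z_i)$, with one zero between each two neighbouring alternation points. In particular the first sign is positive, as in (2.3). These polynomials lie in a compact set, so uniqueness implies that $P_c$ depends continuously on $c$.

It remains to find $c$ with $2c\tau(c)=1$, where $\tau(c)=-P_c'(0)=\sum_i1/z_i$. Since $\tau(c)\le(k+1)/\alpha$, we have $2c\tau(c)<1$ for small $c$. Comparison with the polynomial $1-\lambda/\alpha$ gives $E_c\le\sqrt{\beta/\alpha-1}$. Hence

$$1-\alpha\tau(c)\le P_c(\alpha)\le E_c\sqrt{\alpha/c-1}\to0\qquad\text{as }c\to\alpha .$$

Thus $2c\tau(c)>1$ for $c$ near $\alpha$, and the intermediate value theorem applies. □

**Theorem 2.1.** Let $A$ and $k\ge1$ be given, and let $E_k$ be the least deviation of a pair admissible for the spectrum of $B$. Then

$$\max_{b,\,G}\frac{\|d_k\|}{\|d^*\|}=\sqrt{1+E_k^2},$$

where all block sizes are allowed. If $A$ has at most $k+1$ distinct singular values, then $E_k=0$. Otherwise $E_k>0$, and the maximum is attained with $p=2$ and $d_{k+1}=d^*$.

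*Proof.* In the first case take $P=\prod_j(1-\lambda/\lambda_j)$ and $1/c=2\sum_j1/\lambda_j$, where $\lambda_j$ runs over the distinct eigenvalues of $B$. This pair is admissible and has deviation zero. The resulting bound of Lemma 2.1 is attained when $g$ is an eigenvector.

In the second case Lemma 2.3 supplies an alternating pair, and Lemma 2.2 gives a problem attaining its bound. By Lemma 2.1 no admissible pair can have a smaller deviation. □

**Corollary 2.1.** Property (C) holds up to termination for all $b$ and $G$ if and only if $A$ has at most two distinct singular values.

*Proof.* If there are three or more, Theorem 2.1 gives a problem with $\|d_1\|>\|d_2\|$. If there are at most two, then $d_2=d^*$. The pair of deviation zero turns (2.5) into $\|d^*\|^2-\|d_1\|^2=e^T\nu(B)e$, which is positive unless $d_1=d^*$. □

For an interval we can write down an alternating pair. We use the classical weighted Chebyshev polynomials of Markov and Bernstein (see [1]) and choose the zero of the weight so that (2.1) holds.

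**Lemma 2.4.** Let $S=[\alpha,\beta]$ with $\beta/\alpha=\kappa^2>1$. Then there is an alternating pair whose deviation satisfies $\sqrt{1+E^2}=C_k(\kappa)$.

*Proof.* Put $q=2k+1$, $\zeta=e^{-\varphi}$ and $\eta=\exp(-\operatorname{arsinh}(q\sinh\varphi))$, so that

$$1/\eta-\eta=q(1/\zeta-\zeta). \tag{2.8}$$

The function $t(\lambda)=\sqrt{(\alpha-\lambda)/(\beta-\lambda)}$ decreases from $1/\kappa$ to $0$ on $[0,\alpha]$. We can therefore define $\gamma$ and $c\in(0,\alpha)$ by

$$t(c)=\gamma=\frac1\kappa\,\frac{1-\eta}{1+\eta}.$$

With $v^2=\beta-\lambda$ and $w^2=\alpha-\lambda$, set

$$T_\pm=(v\pm w)^q(\gamma v\pm w),\qquad T=\tfrac12(T_++T_-).$$

The expression $T$ is even in $w$ and homogeneous of degree $2k+2$ in $(v,w)$. Hence it is a real polynomial in $\lambda$ of degree at most $k+1$. Moreover,

$$T_+T_-=M(\lambda-c),\qquad M=(\beta-\alpha)^q(1-\gamma^2)>0.$$

On $[\alpha,\beta]$ take $v\ge0$ and $w=\mathrm i\sqrt{\lambda-\alpha}$. Then $T_-=\overline{T_+}$, so

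$$T(\lambda)=\sqrt{M(\lambda-c)}\,\cos\theta(\lambda), \tag{2.9}$$

where $\theta=\arg T_+$ increases continuously from $0$ to $(k+1)\pi$.

For $\lambda<c$ take $v,w>0$. Then $t=w/v\in(\gamma,1)$ and

$$\sigma(\lambda):=-\frac{T_-}{T_+}=\Big(\frac{1-t}{1+t}\Big)^q\,\frac{t-\gamma}{t+\gamma}\in(0,1).$$

It follows that $T>0$ there and

$$\frac{T(\lambda)^2}{M(c-\lambda)}=\frac{(1-\sigma)^2}{4\sigma}. \tag{2.10}$$

At $\lambda=0$ we have $t=1/\kappa$ and $\sigma(0)=\zeta^q\eta$. At the same point (2.8) gives

$$t\,\frac{d\log\sigma}{dt}=-\frac{2qt}{1-t^2}+\frac{2\gamma t}{t^2-\gamma^2}=-\frac q2\Big(\frac1\zeta-\zeta\Big)+\frac12\Big(\frac1\eta-\eta\Big)=0 .$$

So the left hand side of (2.10) is stationary at zero, which means $T'(0)/T(0)=-1/(2c)$. Thus $P=T/T(0)$ and $c$ form an admissible pair. By (2.9) it is alternating, and

$$E^2=\frac{Mc}{T(0)^2}=\frac{4\sigma(0)}{(1-\sigma(0))^2}.$$

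Therefore $\sqrt{1+E^2}=(1+\zeta^q\eta)/(1-\zeta^q\eta)$, which is (1.4). □

**Theorem 2.2.** Let $\kappa>1$ and $\operatorname{cond}(A)\le\kappa$. For every block size, the iterates (1.2) satisfy

$$\|d_k\|\le C_k(\kappa)\,\|d_j\|,\qquad 1\le k\le j. \tag{2.11}$$

For every $k\ge1$ and $\kappa>1$ there is a problem with $\operatorname{cond}(A)=\kappa$, $n=k+2$ and $p=2$ in which $d_{k+1}=d^*$ and equality holds for $j=k+1$.

*Proof.* Enclose the spectrum of $B$ in an interval $[\alpha,\beta]$ with $\beta/\alpha=\kappa^2$. Let the columns of $U$ be an orthonormal basis of $\mathcal K_j(G)$. The spectrum of $U^TBU$ lies in the same interval, and $U^Td_j$ is the exact solution of the least squares problem with the matrix $AU$.

We have $(U^TBU)^iU^Tg=U^TB^ig$ for $i<j$. Hence $U^T\mathcal K_k(G)$ contains the $k$-th ordinary Krylov space of that problem, and Lemmas 2.1 and 2.4 give (2.11).

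For equality, apply Lemma 2.2 to $A=\operatorname{diag}(\sqrt{\lambda_0},\dots,\sqrt{\lambda_{k+1}})$, where $\alpha=\lambda_0<\dots<\lambda_{k+1}=\beta$ are the alternation points of (2.9). □

Formula (1.4) with $k=0$ is the constant in (1.3). For fixed $k$ we have $C_k(\kappa)\sim\kappa/(4k+2)$ as $\kappa\to\infty$. The inequalities $\varphi\le\operatorname{arsinh}(q\sinh\varphi)\le q\varphi$ give

$$\coth\big((2k+1)\varphi\big)\le C_k(\kappa)\le\coth\big((k+1)\varphi\big).$$

Thus, for large $\kappa$, a number of iterations proportional to $\kappa$ must pass before (C) is guaranteed even up to a factor of two.

**Remark 2.1.** In the extremal problem the blocks lose rank after the first step, but the equality does not depend on this. Let $k\ge2$. The polynomials $\chi$ of degree less than $k$ with $\chi(B)h\in\mathcal K_k(g)$ form a proper subspace. Choose $\chi$ outside it, with $k-1$ distinct zeros in $(\alpha,\beta)$. Append these zeros to the diagonal of $B$, extend $g$ by zeros, and extend $h$ by ones.

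In the extended problem, a relation $\pi_1(B)g+\pi_2(B)h=0$ with degrees less than $k$ forces $\pi_2$ to be a multiple of $\chi$, and then $\pi_2=\pi_1=0$. So the $k$-th block Krylov space has the full dimension $2k$. It is therefore the product of the old one with $R^{k-1}$, and $d_k$ and $d_{k+1}$ are merely extended by zeros.

**Corollary 2.2.** Let $\operatorname{cond}(A)\le\kappa$ with $\kappa>1$, and let $X_i$ be the block LSQR iterates for $\min\|AX-F\|_F$ with several right hand sides. Then

$$C_k(\kappa)^2X_j^TX_j-X_k^TX_k$$

is positive semidefinite for $1\le k\le j$. In particular $\|X_k\|_F\le C_k(\kappa)\|X_j\|_F$. For $j>k$ the constant cannot be reduced, even for two right hand sides.

*Proof.* For each vector $y$, the vectors $X_iy$ are the iterates (1.2) for $b=Fy$ and $G=-A^TF$, so (2.11) applies. For sharpness take the extremal problem, put $F=[b,\ \varepsilon AB^{-1}h]$ and let $\varepsilon\to0$. The Krylov spaces do not depend on $\varepsilon\ne0$. □

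Without a bound on the condition number, the norms are unrestricted. Prescribed convergence curves are known for GMRES [8], block GMRES [12] and conjugate gradients [14]. Our construction uses the Stieltjes form of a block tridiagonal matrix (see [20]).

**Theorem 2.3.** Let $\rho_1,\dots,\rho_\ell>0$ and $0>Q_1>\dots>Q_\ell$ be arbitrary. There are a nonsingular $A\in R^{2\ell\times2\ell}$, a vector $b$ and a two-column matrix $G$ such that

$$\dim\mathcal K_i(G)=2i,\qquad \|d_i\|=\rho_i,\qquad Q(d_i)=Q_i,\qquad 1\le i\le\ell .$$

*Proof.* Put $\delta_i=-2Q_i$, and let $w_i\in[0,2\rho_i]$ be parameters. Define

$$H_0=0,\qquad H_i=\begin{bmatrix}\delta_i&w_i\\ w_i&iM\end{bmatrix},\qquad L_i=H_i-H_{i-1}.$$

Fix $M$ so large that every $L_i$ is positive definite for all values of the parameters. For $\varepsilon>0$ put $W_1=\operatorname{diag}(\varepsilon,1)$ and $W_j=\varepsilon I$ for $j\ge2$.

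Write a vector $d\in R^{2\ell}$ in blocks as $(W_1v_1,\dots,W_\ell v_\ell)$, and set $v_{\ell+1}=0$. Define $A$ and $F\in R^{2\ell\times2}$ by their block rows

$$(Ad)_j=L_j^{-1/2}(v_j-v_{j+1}),\qquad F_j=L_j^{1/2}.$$

Let $b=Fe_1$ and $G=-A^TF$, where $e_1=(1,0)^T$. Since $F^TAd=v_1$, the range of $G$ consists of the vectors supported in the first block. The matrix $B$ is block tridiagonal with nonsingular off-diagonal blocks. Hence $\mathcal K_i(G)$ consists of the vectors supported in the first $i$ blocks.

For such vectors $(Ad)_j=0$ when $j>i$. The first $i$ blocks of $b$ are matched exactly by $v_j=(H_i-H_{j-1})e_1$, $j\le i$, so this choice gives $d_i$. Consequently $-2Q(d_i)=\|Ad_i\|^2=\delta_i$ and

$$\|d_i\|^2=w_i^2+\varepsilon^2\Big(\delta_i^2+\sum_{j=1}^{i-1}\big[(\delta_i-\delta_j)^2+(w_i-w_j)^2\big]\Big).$$

Take $\varepsilon$ so small that the second term is less than $\rho_i^2$ for all $i$ and all values of the parameters. Then $\|d_i\|<\rho_i$ at $w_i=0$ and $\|d_i\|>\rho_i$ at $w_i=2\rho_i$. Since $\|d_i\|$ depends only on $w_1,\dots,w_i$, we can choose these numbers successively to obtain $\|d_i\|=\rho_i$. □

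In the preceding constructions the second column was fitted to the problem. The next theorem shows that a random column can also produce an excess of order $\kappa$.

**Theorem 2.4.** Fix $k\ge1$ and a diagonal matrix $\Lambda$ of order $2k$ with distinct entries in $(\frac12,1]$, the largest being $1$. For $N\ge2$ let

$$B=\operatorname{diag}(\Lambda,\ I_N/N),\qquad d^*=(x,0),\qquad x=(1,\dots,1)^T\in R^{2k},$$

so that $\operatorname{cond}(A)=\sqrt N$ and $\|d^*\|=\sqrt{2k}$. Let $G=[g,h]$, where $h$ consists of the first $2k+N$ terms of a sequence of independent standard normal variables. Then, with probability one, $\|d_k\|/\operatorname{cond}(A)$ has a positive limit as $N\to\infty$.

*Proof.* Split $h=(h',h'')$ with $h'\in R^{2k}$. Then $\mathcal K_k(G)=(U_N\times\{0\})+\operatorname{span}\{h\}$, where $U_N$ is spanned by $\Lambda x,\dots,\Lambda^kx$ and by $(\Lambda-I/N)\Lambda^ih'$, $0\le i\le k-2$. These $2k-1$ vectors converge to

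$$\Lambda x,\dots,\Lambda^kx,\ \Lambda h',\dots,\Lambda^{k-1}h' .$$

Append either $h'$ or $x$ to this list. The two resulting determinants are polynomials in $h'$. By the Vandermonde formula they are nonzero at $h'=\Lambda^{k+1}x$ and at $h'=\Lambda^kx$, respectively. So, with probability one, the spaces $U_N$ are hyperplanes for large $N$ and converge to a hyperplane containing neither $h'$ nor $x$.

Choose normals $y_N\to y$ to these hyperplanes with $y_N^T\Lambda^{-1}y_N=1$. Write $d_k=(u,0)+s_Nh$ with $u\in U_N$. After minimization over $u$, we find that $s_N$ minimizes

$$(y_N^Tx-s\,y_N^Th')^2+s^2\|h''\|^2/N .$$

The strong law of large numbers gives $\|h''\|^2/N\to1$. Therefore

$$s_N\to s_\infty=\frac{(y^Tx)(y^Th')}{1+(y^Th')^2}\ne0 .$$

The first $2k$ coordinates of $d_k$ are bounded because $\|Ad_k\|\le\|Ad^*\|$. The remaining ones form the vector $s_Nh''$. Hence $\|d_k\|/\sqrt N\to|s_\infty|$. □

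## 3. THE TRUNCATED BLOCK STEP

We now examine the step obtained when block LSQR replaces LSQR in the direction determination of [13].

**Algorithm 3.1.**

Data: $A$, $b$, $G$, $\Delta>0$, $0\le\omega<1$.

Step 1: Set $d_0:=0$ and $k:=0$.

Step 2: Compute $d_{k+1}$ by (1.2).

Step 3: If $\|d_{k+1}\|>\Delta$, then return $d:=d_k+t(d_{k+1}-d_k)$, where $t$ is the largest number in $[0,1)$ giving $\|d\|=\Delta$.

Step 4: If $\|Bd_{k+1}+g\|\le\omega\|g\|$, then return $d:=d_{k+1}$. Otherwise set $k:=k+1$ and go to Step 2.

For $p=1$, a return in Step 3 proves that $\|d^*\|>\Delta$. For general $p$, Theorem 2.2 yields the weaker conclusion $\|d^*\|>\Delta/C_{k+1}(\kappa)$. To measure the quality of the step we write $\|y\|_B^2=y^TBy$ and

$$D(y)=-2Q(y)=\|d^*\|_B^2-\|d^*-y\|_B^2,\qquad \Phi(\rho)=\max_{\|y\|\le\rho}D(y).$$

Let $z_k$ be the ordinary LSQR iterate, which maximizes $D$ over $\mathcal K_k(g)$. Yuan's theorem [19, Theorem 2] states that, for positive definite $B$, the truncated conjugate gradient step attains at least half of the optimal decrease in the ball. For the radius $\|z_k\|$ it reads

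$$\Phi(\|z_k\|)\le2D(z_k). \tag{3.1}$$

**Lemma 3.1.** Let $\beta=\|B\|$, $0<\mu<\beta$, $k\ge1$ and $\rho\ge0$. Then

$$\Phi(\rho)\le\Big(1+\frac{\beta}{4k^2\mu}\Big)D(z_k)+\mu\rho^2 .$$

*Proof.* Let $R$ be the Chebyshev polynomial of degree $k$ for $[\mu,\beta]$, normalized by $R(0)=1$. Define $\psi>0$ by $\cosh\psi=(\beta+\mu)/(\beta-\mu)$. On $[\mu,\beta]$ we have $1-R^2\ge\tanh^2k\psi$.

On $[0,\mu]$ the function $R^2$ is a product of positive decreasing linear factors, so it is convex. Hence $1-R(\lambda)^2\ge(\lambda/\mu)\tanh^2k\psi$ there. In both cases

$$\frac{1-R(\lambda)^2}{\lambda}\ge\frac{\tanh^2k\psi}{\lambda+\mu}.$$

The vector $(I-R(B))d^*$ belongs to $\mathcal K_k(g)$, so $D(z_k)\ge\tanh^2(k\psi)\,g^T(B+\mu I)^{-1}g$. Unconstrained maximization of $D(y)-\mu\|y\|^2$ gives

$$\Phi(\rho)\le g^T(B+\mu I)^{-1}g+\mu\rho^2\le\coth^2(k\psi)\,D(z_k)+\mu\rho^2 .$$

Finally $\sinh k\psi\ge k\sinh\psi\ge2k\sqrt{\mu/\beta}$, so that $\coth^2k\psi\le1+\beta/(4k^2\mu)$. □

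**Theorem 3.1.** Let $\operatorname{cond}(A)\le\kappa$. If Algorithm 3.1 returns $d$ in Step 3 with $k\ge1$, then

$$\frac{D(d)}{\Phi(\Delta)}\ge\frac{2k}{\kappa+6k}. \tag{3.2}$$

*Proof.* Put $\beta=\|B\|$ and $s=d_{k+1}-d_k$. The vectors $d_k-z_k$, $s$ and $d^*-d_{k+1}$ are mutually $B$-orthogonal. Therefore

$$D(d)-D(z_k)=\|d-z_k\|_B^2+2t(1-t)\|s\|_B^2\ge\frac{\beta}{\kappa^2}\|d-z_k\|^2 . \tag{3.3}$$

Lemma 3.1 with $\mu=\beta/(2k\kappa)$, together with (3.3), gives

$$\Phi(\|d-z_k\|)\le\Big(1+\frac\kappa{2k}\Big)D(z_k)+\frac\kappa{2k}\big(D(d)-D(z_k)\big)=D(z_k)+\frac\kappa{2k}D(d).$$

The function $\Phi$ is nondecreasing and concave with $\Phi(0)=0$, hence subadditive. Using (3.1) and $D(z_k)\le D(d)$, we obtain

$$\Phi(\Delta)\le\Phi(\|z_k\|)+\Phi(\|d-z_k\|)\le\Big(3+\frac\kappa{2k}\Big)D(d). \qquad\square$$

**Theorem 3.2.** Let $k\ge1$ and $\kappa>k+1$. There are a problem with $\operatorname{cond}(A)=\kappa$ and $p=2$, and a radius $\Delta$, for which Algorithm 3.1 with $\omega=0$ returns in Step 3 with this value of $k$ and

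$$\frac{D(d)}{\Phi(\Delta)}\le\frac{2k}{\kappa-k-1}. \tag{3.4}$$

*Proof.* Put $\alpha=1/(\kappa^2-1)$ and $\theta_j=\sin^2(j\pi/(2k))$, $0\le j\le k$. Let $w_0=w_k=\frac12$, and $w_j=1$ otherwise. Define

$$B=\operatorname{diag}(\theta_0,\dots,\theta_k,0)+\alpha I,\qquad -g=\big(\sqrt{w_0},\dots,\sqrt{w_k},\ k\sqrt{2\alpha}\big)^T,$$

with $A=B^{1/2}$ and $b=-A^{-1}g$. Then $\operatorname{cond}(A)=\kappa$. Let $G=[g,h]$, where $h$ is the last coordinate vector.

The problem splits, and $d_i=(z_i',\,k\sqrt{2/\alpha})$ for $i\ge1$. Here $z_i'$ is the ordinary LSQR iterate for the first $k+1$ coordinates. That iteration terminates at step $k+1$, and the norm increases strictly along its polygon [17, Theorem 2.1]. For $\Delta=\|d_k\|$ the algorithm therefore returns $d=d_k$ in Step 3.

Dropping the shift $\alpha I$ in the first $k+1$ coordinates can only increase $D$. Hence

$$D(d_k)\le2k^2+\max_{\deg f<k}\ \sum_{j=0}^kw_j\big(2f(\theta_j)-\theta_jf(\theta_j)^2\big).$$

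Let $R$ be the Chebyshev polynomial of degree $k$ for $[0,1]$ with $R(0)=1$. Then $R(\theta_j)=(-1)^j$ and $R'(0)=-2k^2$. Discrete Chebyshev orthogonality gives $\sum_jw_j(-1)^jf(\theta_j)=0$ for $\deg f<k$. So the concave function being maximized is stationary at $f(\theta)=(1-R(\theta))/\theta$. For this polynomial the terms with $j\ge1$ vanish, and the term with $j=0$ equals $2k^2$. Thus $D(d)\le4k^2$.

The first coordinate vector multiplied by $k\sqrt{2/\alpha}$ lies in the trust region. Its value of $D$ gives

$$\Phi(\Delta)\ge2k\sqrt{\kappa^2-1}-2k^2\ge2k(\kappa-k-1),$$

and (3.4) follows. □

The bounds (3.2) and (3.4) are both asymptotic to $2k/\kappa$ as $\kappa/k\to\infty$. The norms in the last proof do increase, so the block step can lose Yuan's guarantee even on problems where (C) holds.

There is a simple safeguard. Run ordinary LSQR alongside the block iteration, and truncate only when the ordinary polygon leaves the region, returning its crossing point. Return a block iterate only if it is feasible and passes the test in Step 4. Then truncation implies $\|d^*\|>\Delta$, and every truncated step gives at least half of the optimal decrease.

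## 4. EXAMPLES

A small problem shows the effect directly. Let

$$A=\begin{bmatrix}0.01&1&0\\0&1&-1\\0&0&1\end{bmatrix},\qquad b=\begin{bmatrix}2\\1\\1\end{bmatrix},\qquad h=\begin{bmatrix}1\\0\\0\end{bmatrix}.$$

Then $g=-(0.02,\,3,\,0)^T$, so the columns of $G=[g,h]$ are almost orthogonal. The block iterates are

$$d_1=(100,\,1,\,0)^T,\qquad d_2=d^*=(0,\,2,\,1)^T .$$

Take $\Delta=3$ and $\omega=0$. Ordinary LSQR stays inside the region and reaches $d^*$. Algorithm 3.1 stops on its first segment, with less than five per cent of the optimal decrease.

Table 1 lists values of (1.4) to three significant digits. The column $k=0$ is the classical bound (1.3). By Theorem 2.2, each of the other values is attained by block LSQR with two columns.

**Table 1.** The constants $C_k(\kappa)$.

| $\kappa$ | $k=0$ | $k=1$ | $k=5$ | $k=20$ |
|---|---|---|---|---|
| 10 | 5.05 | 1.89 | 1.05 | 1.00 |
| 100 | 50.0 | 16.7 | 4.64 | 1.53 |
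| 1000 | 500 | 167 | 45.5 | 12.2 |
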